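\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The level of aggregation compatible with \\ self-consistent journal ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
\emph{Entium varietates non temere esse minuendas.}\footnote{``The varieties of things are not to be rashly diminished.''}
\begin{flushright}
(Immanuel Kant: \emph{Kritik der reinen Vernunft})
\end{flushright}

\begin{abstract}
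\noindent
No self-consistent journal ranking is invariant to merging journals by adding up their citations. We ask what other rules of aggregation can achieve. A rule replaces a group of journals, which has citation links to $k$ retained journals, with artificial journals, and it should preserve the order of all retained journals whatever their mutual citations are. Citations are real numbers and self-citations are ignored. For every self-consistent and continuous scoring procedure, at least $\lfloor k^2/4 \rfloor$ artificial journals are needed in the worst case if the rule either adds no citations among the retained journals or keeps their citation totals. Conversely, we give an anonymous, continuous and self-consistent procedure, and a rule with both properties, such that at most $k(k+15)/2$ artificial journals reproduce all retained scores exactly, however large the group is. For unrestricted rules, the best number attainable by an anonymous, continuous and self-consistent procedure lies between $k$ and $3k$.

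\medskip
\noindent \textbf{\emph{MSC} class}: 15B48, 91B14

\noindent \textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction}

Anyone who ranks the journals of a discipline has to decide how to treat the rest of science. The other journals cite the discipline and are cited by it, so they matter for any method that weights citations by their source. It would be convenient to represent them by a few aggregated entities, provided that this does not alter the ranking.

\citet{Csato2019b} proved that the obvious way of doing so fails. If a scoring procedure satisfies self-consistency, the monotonicity axiom of \citet{CS1997}, then merging two journals and summing their citations sometimes changes the order of two others. This theorem concerns one rule of aggregation. It leaves open whether the fault lies with summation, with the use of a single aggregated entity, or with aggregation itself.

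Other axiomatic studies also fix the rule in advance. The consistency axioms of \citet{PHV2004} and \citet{SV2006} delete a journal and pass its citations on according to a particular formula. Macrovertex independence \citep{Chebotarev1994, Csato2019a} is compatible with self-consistency, but it concerns only groups whose members all have the same number of comparisons with each outsider. Small equivalent networks are a classical subject in other fields, where Kron reduction \citep{DB2013} and mimicking networks \citep{HKNR1998} are the standard examples, and where nonlinearity may rule out any bound on their size \citep{Chen2026}. In that literature the quantity to be preserved is given by a formula. Here only an order is to be preserved, and nothing is known about it beyond the axioms.

We let both the scoring procedure and the aggregation rule vary, and determine the order of magnitude of the number of aggregated journals required. It is governed by the number $k$ of retained journals that have a citation link to the aggregated group. Summation has two attractive features: it adds no citations among the retained journals, and it keeps their citation totals. We prove the following.

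\begin{itemize}
\item
If a rule has \emph{either} feature and preserves the ranking of a self-consistent and continuous procedure, then it needs at least $\lfloor k^2/4 \rfloor$ aggregated journals in the worst case (Theorem~\ref{ThQuadLow}).
\item
There is an anonymous, continuous and self-consistent procedure whose scores are preserved exactly by a rule with \emph{both} features and at most $k(k+15)/2$ aggregated journals (Theorem~\ref{ThQuadUp}).
\item
If neither feature is required, every anonymous, continuous and self-consistent procedure still needs $k$ aggregated journals in the worst case, and $3k$ suffice for one of them (Theorems~\ref{ThLinLow} and \ref{ThLinUp}). A single aggregated journal is insufficient even without continuity.
\end{itemize}

Thus the impossibility cannot be repaired by a better formula for the merged journal. Nevertheless, a self-consistent ranking need not depend on the level of aggregation: an arbitrarily large group can be replaced without loss by one whose size depends only on $k$. This is a special property of the procedure, since the least squares method admits no such bound even for $k=2$ (Proposition~\ref{PrLS}).

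Section~\ref{Sec2} describes the model and Section~\ref{Sec3} the axioms. The lower bounds are proved in Section~\ref{Sec4} and the upper bounds in Section~\ref{Sec5}. Section~\ref{Sec6} discusses the limitations of the results.

\section{The journal ranking problem and its aggregation} \label{Sec2}

A \emph{journal ranking problem} $(N,C)$ consists of a finite set $N$ of journals and a nonnegative real matrix $C = [c_{ij}]$, where $c_{ij}$ is the amount of citations that $i$ receives from $j$. Self-citations are ignored, so $c_{ii}=0$. We write
\[
m_{ij} = c_{ij}+c_{ji}, \qquad d_i = \sum_{j \in N} m_{ij}, \qquad s_i = \sum_{j \in N} (c_{ij}-c_{ji})
\]
for the number of \emph{matches} between $i$ and $j$, the number of matches of $i$, and the \emph{net citations} of $i$, and put $M=[m_{ij}]$. Journals $i$ and $j$ are \emph{competitors} if $m_{ij}>0$. Paths, components and connectedness refer to the undirected graph of this relation.

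A \emph{scoring procedure} $f$ assigns a vector $f(N,C) \in \mathbb{R}^N$ to every problem. We write $i \succeq j$, $i \succ j$ and $i \sim j$ for $f_i \ge f_j$, $f_i > f_j$ and $f_i=f_j$.

\begin{definition}
\emph{Environment}:
An environment $E$ consists of a list $K$ of $k \ge 1$ \emph{boundary journals}, a finite (possibly empty) set $O$ of \emph{outside journals}, and a citation matrix on $K \cup O$ in which each outside journal is joined to $K$ by a path. It is \emph{proper} if it contains no citations between boundary journals.
\end{definition}

An environment can be attached to any problem $(N,B)$ with at least $k$ journals: identify $K$ with $k$ distinct journals of $N$, add the outside journals under unused names, and add the two citation matrices. The result is denoted by $B+E$. We call $B$ the \emph{context} and the members of $N$ the \emph{retained} journals. Every nonempty proper subset $O$ of a connected problem arises in this way from a proper environment, which consists of all citations involving $O$.

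\begin{definition}
\emph{Aggregation rule}:
An aggregation rule assigns to each proper environment $E$ an environment $E'$ with the same boundary. The outside journals of $E'$ are the \emph{aggregated journals}. The \emph{size} $r(k)$ of the rule is the supremum of their number over all $E$ with $k$ boundary journals. The rule is
\begin{itemize}
\item \emph{proper} if $E'$ is always proper;
\item \emph{conservative} if each boundary journal always gives the same total of citations in $E'$ as in $E$, and receives the same total.
\end{itemize}
\end{definition}

A rule may use all citations to, from and within the group that it replaces, and no regularity is required of it. It cannot use the citations among the retained journals.

\begin{example}
The \emph{merging rule} unites all outside journals, deletes the citations among them, and sums the others. It is proper and conservative, and its size is one.
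\end{example}

\section{Axioms of journal ranking} \label{Sec3}

We use an axiom of aggregation, self-consistency, and two basic regularity conditions.

\subsection{Invariance under an aggregation rule}

\begin{axiom}
\emph{Invariance}:
A scoring procedure $f$ is invariant under an aggregation rule if
\[
f_i(B+E) \ge f_j(B+E) \quad \text{implies} \quad f_i(B+E') \ge f_j(B+E')
\]
for every proper environment $E$, every attachment of it to a context $B$, and all retained journals $i$ and $j$.
\end{axiom}

Invariance to aggregation \citep{Csato2019b} is this implication for the merger of two journals. By repetition, it yields invariance under the merging rule.

\subsection{Self-consistency}

Self-consistency rewards better results and stronger competitors, where strength is measured by the procedure itself.

\begin{definition} \label{DefDom}
\emph{Dominance}:
Fix a problem and its scores $f$. Journal $i$ dominates journal $j$ if their matches can be divided into finitely many pairs of pieces as follows. In pair $p$, both pieces have weight $\lambda_p>0$, the piece of $i$ is played against $i_p$ with result $x_p \in [0,1]$, and the piece of $j$ is played against $j_p$ with result $y_p \in [0,1]$. For every journal $h$,
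\[
\sum_{p:\, i_p=h} \lambda_p = m_{ih}, \quad \sum_{p:\, i_p=h} \lambda_p x_p = c_{ih}, \quad
\sum_{p:\, j_p=h} \lambda_p = m_{jh}, \quad \sum_{p:\, j_p=h} \lambda_p y_p = c_{jh},
\]
and $x_p \ge y_p$ and $f_{i_p} \ge f_{j_p}$ for every $p$. The dominance is \emph{strict} if at least one of these inequalities is strict.
\end{definition}

\begin{axiom}
\emph{Self-consistency}:
A scoring procedure is self-consistent if, in every problem, $i \succeq j$ whenever $i$ dominates $j$, and $i \succ j$ whenever $i$ strictly dominates $j$.
\end{axiom}

The axiom is due to \citet{CS1997, CS1998}. They, and \citet{Csato2019b}, use pieces of weight one. We allow arbitrary weights, since otherwise the axiom would be silent when the numbers of matches are not integers. As in \citet{Csato2019b}, only journals of the same problem are compared.

\subsection{Continuity and anonymity}

\begin{axiom}
\emph{Continuity}:
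A scoring procedure is continuous if every strict comparison $i \succ j$ in a connected problem $(N,C)$ persists in all problems $(N,\tilde C)$ with $\tilde C$ sufficiently close to $C$.
\end{axiom}

\begin{axiom}
\emph{Anonymity}:
A scoring procedure is anonymous if renaming the journals does not change their scores.
\end{axiom}

For instance, the \emph{least squares method} solves the equations $d_i f_i = s_i + \sum_j m_{ij} f_j$, with scores summing to zero on each component. It is anonymous, continuous and self-consistent. The last property can be read off the equations: if $i$ dominates $j$, then $d_i=d_j$, and both terms on the right-hand side are at least as large for $i$ as for $j$.

\section{How many aggregated journals are necessary} \label{Sec4}

Self-consistency is circular: it compares two journals only after their competitors have been compared. The first lemma uses continuity to break the circle.

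\begin{lemma} \label{LeComp}
Let $f$ be self-consistent and continuous, and let $(N,C)$ be connected. Let $X$ and $\bar X$ be disjoint sets of journals with no matches between them, and let $z \notin X \cup \bar X$. Let $\tau$ be an involution of $N$ that exchanges $X$ and $\bar X$ and fixes all other journals. Assume that
\begin{enumerate}
\item[(i)] $c_{\tau(i)\tau(j)} = c_{ij}$ for all $i,j \neq z$;
\item[(ii)] $m_{xz} = m_{\tau(x)z}$ and $c_{xz} \ge c_{\tau(x)z}$ for all $x \in X$, with at least one strict inequality;
\item[(iii)] $X$ induces a connected graph.
\end{enumerate}
Then $x \succ \tau(x)$ for all $x \in X$.
\end{lemma}

\begin{proof}
Let $C^0$ be the matrix in which $z$ cites each member of $X$ once, each journal outside $X \cup \{z\}$ cites $z$ once, and there are no other citations. The problem $C^t = (1-t)C^0+tC$ is connected and satisfies (i) and (ii) for every $t \in [0,1]$. If $t<1$, all inequalities in (ii) are strict.

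Let $U$ be the set of $t$ for which $x \succ \tau(x)$ holds in $C^t$ for all $x \in X$, and let $U'$ be the set of $t$ for which $x \succeq \tau(x)$ holds for all $x \in X$. By continuity, $U$ is open and $U'$ is closed in $[0,1]$. In $C^0$, the only competitor of $x$ and of $\tau(x)$ is $z$, so $0 \in U$.

Take $t \in U'$ and $x \in X$. Pair the matches of $x$ against each competitor $h$ with the matches of $\tau(x)$ against $\tau(h)$. Such an $h$ lies in $X$ or is fixed by $\tau$, so $h \succeq \tau(h)$. Hence $x$ dominates $\tau(x)$. The dominance is strict if the inequality in (ii) is strict for $x$, or if $x$ has a competitor $h \in X$ with $h \succ \tau(h)$. For $t<1$, the first case applies to every $x$. For $t=1$, it applies to some $x$, and the second case spreads the strict comparison through $X$ by (iii). Thus $U=U'$. This set is open, closed and nonempty, so it contains $1$.
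\end{proof}

\begin{definition}
\emph{Link}:
Two boundary journals are linked in an environment if it contains a path between them whose intermediate vertices, if any, are outside journals.
\end{definition}

\begin{lemma} \label{LeLink}
If a self-consistent and continuous scoring procedure is invariant under an aggregation rule, then the same pairs are linked in $E$ and in $E'$, for every proper environment $E$.
\end{lemma}

\begin{proof}
Fix distinct $u,v \in K$. For $F \in \{E,E'\}$ and $0 \le \varepsilon \le 1/2$, define a connected problem $R(F,\varepsilon)$ as follows. Start with the journals of $K$ and three new journals $\bar u$, $\bar v$, $z$. Each of them other than $z$ has one match against $z$, with
\[
c_{vz}=1, \qquad c_{\bar v z}=0, \qquad c_{\bar u z} = 1/2+\varepsilon, \qquad c_{iz}=1/2 \ \text{ otherwise}.
\]
Attach one copy of $F$ at $K$. Attach a second copy at the list obtained from $K$ by substituting $\bar u$ for $u$ and $\bar v$ for $v$.

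Delete $K \setminus \{u,v\}$ from the graph of the first copy, and let $X$ be the component of $u$ in what remains. Then $v \in X$ if and only if $u$ and $v$ are linked in $F$. Let $\bar X$ be the corresponding set in the second copy, and let $\tau$ exchange the corresponding members of $X$ and $\bar X$. All competitors of $X$ lie in $X \cup (K \setminus \{u,v\}) \cup \{z\}$, and similarly for $\bar X$. So there are no matches between the two sets, and conditions (i) and (iii) of Lemma~\ref{LeComp} hold.

If $u$ and $v$ are linked in $F$, Lemma~\ref{LeComp} gives $u \succ \bar u$ in $R(F,0)$. By continuity, this remains true for small $\varepsilon>0$. If they are not linked, Lemma~\ref{LeComp} with the roles of $X$ and $\bar X$ exchanged gives $\bar u \succ u$ in $R(F,\varepsilon)$ for every $\varepsilon>0$.

Suppose that $u$ and $v$ are linked in exactly one of $E$ and $E'$. For small $\varepsilon>0$, the problems $R(E,\varepsilon)$ and $R(E',\varepsilon)$ then rank $u$ and $\bar u$ in strictly opposite ways. But the second problem is obtained from the first by two applications of the rule, both of which retain $u$ and $\bar u$. This contradicts invariance.
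\end{proof}

The next example is the familiar extremal case for covering the edges of a graph by cliques \citep{EGP1966}.

\begin{example} \label{ExBip}
Divide $K$ into sets $K_1$ and $K_2$ of sizes $\lfloor k/2 \rfloor$ and $\lceil k/2 \rceil$. For each $u \in K_1$ and $v \in K_2$, take an outside journal that cites $u$ once and $v$ once. There are no other citations. This environment has $\lfloor k^2/4 \rfloor$ outside journals.
\end{example}

\begin{theorem} \label{ThQuadLow}
Let a self-consistent and continuous scoring procedure be invariant under an aggregation rule that is proper or conservative. Then $r(k) \ge \lfloor k^2/4 \rfloor$ for every $k$.
\end{theorem}

\begin{proof}
Let $E$ be the environment of Example~\ref{ExBip}. Its boundary journals give no citations, so $E'$ is proper under either assumption. By Lemma~\ref{LeLink}, the pairs linked in $E'$ form the complete bipartite graph between $K_1$ and $K_2$.

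Consider the components of the graph induced by the aggregated journals. Since $E'$ is proper, both members of each linked pair have competitors in a common component. The boundary journals with a competitor in a given component are pairwise linked, so there are at most two of them, as a bipartite graph has no triangle. Hence different linked pairs require different components, and there are at least $|K_1||K_2|$ components.
\end{proof}

\begin{remark}
The proof needs only half of conservativeness: the rule should not increase the citations given by a boundary journal. It therefore also covers rules that pass citations on in the manner of \citet{PHV2004}.
\end{remark}

We turn to arbitrary rules.

\begin{example} \label{ExPath}
Let $G$ be the path $x',x,y,y'$ with $c_{xy}=1$, $c_{xx'}=c_{x'x}=c_{yy'}=c_{y'y}=1/2$, and no other citations. The part of $G$ on $\{x,y,y'\}$ is an environment with boundary $x$. Let $E_x$ be the disjoint union of $k$ copies of it. Define $E_y$ in the same way from the part on $\{y,x,x'\}$ with boundary $y$. No pair is linked in $E_x$ or in $E_y$.
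\end{example}

\begin{theorem} \label{ThLinLow}
Let an anonymous and self-consistent scoring procedure be invariant under an arbitrary aggregation rule.
\begin{enumerate}
\item[a)] If the procedure is continuous, then $r(k) \ge k$ for every $k$.
\item[b)] Even without continuity, $r(2) \ge 2$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Suppose that $r(k)<k$. By Lemma~\ref{LeLink}, no pair is linked in $E_x'$. So $E_x'$ is proper, and each aggregated journal has at most one competitor in the boundary. Some boundary journal therefore has no match at all in $E_x'$. The same holds for $E_y'$.

Take the disjoint union of $2k+1$ copies of $G$. By anonymity, all copies of $x$ are tied, and so are all copies of $y$. Replace the environment $E_x$ contained in $k$ of the copies, and then the environment $E_y$ contained in $k$ other copies. Ties between retained journals persist by invariance. In the final problem, some copy of $\{x,x'\}$ is a whole component, and so is some copy of $\{y,y'\}$. These components are isomorphic, so their copies of $x$ and $y$ are tied by anonymity.

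Consequently, $x \sim y$ in the untouched copy of $G$. There $x'$ and $y'$ dominate each other, so $x' \sim y'$. But then $x$ strictly dominates $y$, a contradiction.

b) Suppose that $r(2) \le 1$. Continuity was used above only to show that no pair is linked in $E'$ for $E \in \{E_x,E_y\}$. We show this directly. Let $K=(u,v)$, and suppose that $u$ and $v$ are linked in $E'$. In the problem $R(E,0)$ from the proof of Lemma~\ref{LeLink}, anonymity gives $u \sim \bar u$. Hence $u \sim \bar u$ in $R(E',0)$.

In the latter problem, let $o$ and $\bar o$ be the two copies of the aggregated journal, if there is one. If $v \sim \bar v$, then $o \sim \bar o$ by self-consistency, and $v$ strictly dominates $\bar v$ because of its result against $z$, which is impossible. If $v \succ \bar v$, then $o \succeq \bar o$, strictly so when $o$ is a competitor of $v$. As $u$ and $v$ are linked either directly or through $o$, it follows that $u$ strictly dominates $\bar u$, which is again impossible. If $\bar v \succ v$, then in the same way $\bar u$ strictly dominates $u$.
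\end{proof}

For a given procedure, there may be no finite bound at all.

\begin{proposition} \label{PrLS}
If the least squares method is invariant under an aggregation rule, then $r(2)=\infty$.
\end{proposition}

\begin{proof}
In a connected problem, two consecutive values of the least squares scores differ by at most one. Indeed, let $H$ be the set of journals whose score is at least the larger value. Summing the equations over $H$ gives
\[
\sum_{i \in H,\, j \notin H} m_{ij}(f_i-f_j) = \sum_{i \in H,\, j \notin H} (c_{ij}-c_{ji}) \le \sum_{i \in H,\, j \notin H} m_{ij},
\]
and the last sum is positive.

Let $E$ be a path of $n \ge 2$ edges from $u$ to $v$ in which each journal is cited once by its successor. Let the context $B$ be another such path from $\bar u$ to $v$, together with the isolated journal $u$. Then $u \sim \bar u$ in $B+E$, hence also in $B+E'$. By Lemma~\ref{LeLink}, $E'$ is connected. It meets the path of $B$ only in $v$, so the least squares equations of $B+E'$ are solved by solving the two parts separately and matching the scores at $v$. Thus $f_u-f_v = f_{\bar u}-f_v = n$, and the first paragraph, applied to $E'$, shows that there are at least $n-1$ aggregated journals.
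\end{proof}

\section{How many aggregated journals are sufficient} \label{Sec5}

\subsection{Two scoring procedures}

Put $\theta(d)=1+2d$. We consider procedures defined by
\begin{equation} \label{EqProc}
\theta(d_i) f_i = g_i + \sum_{j \in N} m_{ij} f_j \qquad (i \in N).
\end{equation}

\begin{definition}
The \emph{damped Buchholz procedure} is given by $g_i = \theta(d_i)s_i$, that is,
\[
f_i = s_i + \frac{1}{1+2d_i} \sum_{j \in N} m_{ij} f_j .
\]
The \emph{oscillating procedure} is given by $g_i = s_i + d_i^2 \sin d_i$.
\end{definition}

The first procedure adds to the net citations of a journal a fraction, less than one half, of the average score of its competitors. It is a relative of the generalised row sum \citep{Chebotarev1994} and of the recursive Buchholz method \citep[see][]{GHL2014}. The second is artificial, and serves only to show that Theorem~\ref{ThLinLow} has the right order of magnitude.

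\begin{lemma}
Both procedures are well defined, anonymous, continuous and self-consistent.
\end{lemma}

\begin{proof}
The matrix of \eqref{EqProc} is strictly diagonally dominant, so the solution is unique and depends continuously on $C$. Anonymity is clear. If $i$ dominates $j$, then $d_i=d_j$, $s_i \ge s_j$ and $\sum_h m_{ih}f_h \ge \sum_h m_{jh}f_h$. Under strict dominance, one of these inequalities is strict. It remains to note that $g_i$ is strictly increasing in $s_i$ for fixed $d_i$.
\end{proof}

Fix either procedure and an environment $E$. The numbers $d_o$ and $g_o$ of an outside journal do not depend on the context. Using the blocks of the matches matrix of $E$, put $W=M_{KO}$ and $A = \operatorname{diag}(\theta(d_o))_{o \in O} - M_{OO}$. The \emph{profile} of $E$ is the triple $(w,T,b)$, where $w_u$ is the number of matches of $u \in K$ in $E$, and
\[
T = M_{KK} + WA^{-1}W^\top, \qquad b = WA^{-1}g_O .
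\]
In any problem $B+E$ we have $f_O = A^{-1}(g_O+W^\top f_K)$. The scores of the retained journals are therefore the unique solution of
\begin{equation} \label{EqRed}
\theta(d_i) f_i = g_i + \sum_{j \in N} m^B_{ij} f_j + (Tf_K+b)_i \qquad (i \in N),
\end{equation}
where $m_{ij}^B$ counts the matches in $B$, and the last term is zero for $i \notin K$. In particular, two environments yield the same retained scores in every context if they have the same profile and the same citation totals at each boundary journal. Profiles add up when environments with disjoint sets of outside journals are attached to a common boundary.

Define
\[
\psi(\ell) = \frac{\ell^2}{1+2\ell}, \qquad \chi(y) = \psi^{-1}(y) = y+\sqrt{y^2+y} \qquad (\ell,y \ge 0).
\]
Both functions are increasing and vanish at zero, $\psi$ is strictly convex, and $\chi$ is strictly concave. Consider a proper environment with one outside journal, whose vector of matches against $K$ is $\ell\pi$ for a probability vector $\pi$. It has $w=\ell\pi$ and $T=\psi(\ell)\pi\pi^\top$, and its $b$ is a multiple of $\pi$.

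\subsection{Decomposing and rebuilding an environment}

It is classical that Gaussian elimination writes the inverse of a matrix such as $A$ as a sum of nonnegative symmetric matrices of rank one \citep[see][for the theory of such sums]{BSM2003}. We need, in addition, to account for the matches used by each term.

\begin{lemma} \label{LeDec}
The profile of a proper environment can be written as
\begin{equation} \label{EqDec}
w = \sum_{p \in P} \ell_p \pi_p, \qquad T = \sum_{p \in P} y_p \pi_p \pi_p^\top, \qquad b = \sum_{p \in P} \beta_p \pi_p,
\end{equation}
where $P \subseteq O$, each $\pi_p$ is a probability vector on $K$, and $0<y_p \le \psi(\ell_p)$ with $\ell_p>0$. If $y_p=\psi(\ell_p)$, then journal $p$ has no competitor in $O$, and its terms in \eqref{EqDec} form the profile of this journal alone.
\end{lemma}

\begin{proof}
We eliminate the outside journals one at a time. At any stage, let $W_j$ be the column of $W$ belonging to a remaining journal $j$, let $a_j$ be the sum of its entries, and put
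\[
t_j = -\sum_{h \ne j} A_{jh}, \qquad e_j = A_{jj}-t_j-1-2a_j .
\]
We maintain that $W \ge 0$, that $A$ is symmetric with nonpositive off-diagonal entries, and that $e_j \ge t_j$. Initially $e_j=t_j$ is the number of matches of $j$ within $O$.

To eliminate $p$, put $\mu_j=-A_{jp}/A_{pp} \ge 0$ and, for $j,h \ne p$, replace
\[
A_{jh} \ \text{ by } \ A_{jh}-\mu_j\mu_h A_{pp}, \qquad W_j \ \text{ by } \ W_j+\mu_j W_p, \qquad g_j \ \text{ by } \ g_j+\mu_j g_p .
\]
The row sum $A_{jj}-t_j$ increases by $\mu_j(A_{pp}-t_p)$, so $e_j$ increases by $\mu_j(1+e_p) \ge 0$. The change of $t_j$ is at most $\mu_j(t_p-A_{pp}) \le 0$. Hence the three properties persist. Moreover, $e_j>0$ at every stage if $j$ originally had a competitor in $O$.

Let $\kappa = 1-t_p/A_{pp}>0$. By the formula for the inverse of a block matrix, the step reduces $WA^{-1}W^\top$ by $W_pW_p^\top/A_{pp}$ and $WA^{-1}g$ by $g_pW_p/A_{pp}$. It reduces the sum of the columns of $W$ by $\kappa W_p$. If $a_p=0$, all three terms vanish and $p$ is omitted from $P$. Otherwise they have the form required in \eqref{EqDec}, with
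\[
\pi_p = W_p/a_p, \qquad \ell_p = \kappa a_p, \qquad y_p = a_p^2/A_{pp}, \qquad \beta_p = a_pg_p/A_{pp}.
\]
Since $\kappa A_{pp}=1+2a_p+e_p$, the inequality $y_p \le \psi(\ell_p)$ is equivalent to $\kappa(1+e_p) \ge 1$. Finally,
\[
\kappa(1+e_p) = \frac{(1+2a_p+e_p)(1+e_p)}{1+2a_p+e_p+t_p} \ge \frac{(1+e_p)^2}{1+2e_p} \ge 1 .
\]
Equality requires $e_p=0$. Then $p$ has no competitor in $O$, and the earlier steps have not affected it.
\end{proof}

A term with $y_p<\psi(\ell_p)$ has matches to spare. They can be used to give $\beta_p$ any value.

\begin{lemma} \label{LeThree}
Let $\pi$ be a probability vector on $K$, let $\ell>0$, $0<y<\psi(\ell)$, $\beta \in \mathbb{R}$, and let $\alpha_u \in [0,1]$ for $u \in K$. For either procedure, there is a proper environment with three outside journals and profile $(\ell\pi,\, y\pi\pi^\top,\, \beta\pi)$ in which $c_{uo}=\alpha_u m_{uo}$ for all $u \in K$ and $o \in O$.
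\end{lemma}

\begin{proof}
Let $o_1$ and $o_2$ have the vectors of matches $(\ell-x)\pi$ and $x\pi$ against $K$, divided as prescribed. Let $o_3$ have $t$ matches against $o_2$, from which $o_2$ obtains net citations $\rho \in [-t,t]$. There are no other matches. Put $\delta = \theta(x+t)-t^2/\theta(t)$. Since $t^2/\theta(t) \le t/2 \le \theta(x+t)/4$,
\begin{equation} \label{EqDelta}
\tfrac34\, \theta(x+t) \le \delta \le \theta(x+t).
\end{equation}
The profile is $(\ell\pi,\, Y\pi\pi^\top,\, Z\pi)$, where
\[
Y = \psi(\ell-x)+\frac{x^2}{\delta}, \qquad
Z = \frac{(\ell-x)\, g_{o_1}}{\theta(\ell-x)} + \frac{x}{\delta}\left( g_{o_2}+\frac{t\, g_{o_3}}{\theta(t)} \right).
\]
The coefficient $Y$ does not depend on $\rho$ and is convex in $x \in [0,\ell]$. It exceeds $y$ at $x=0$, and for large $t$ it is below $y$ at $x=\ell$. Hence, for large $t$, the equation $Y=y$ has a unique solution $x=x(t) \in (0,\ell)$, which is continuous in $t$. As $\psi(\ell-x) \le y$, we have $x(t) \ge x_0 := \ell-\chi(y)>0$. It remains to achieve $Z=\beta$.

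For the damped Buchholz procedure, put $\nu=\sum_u \pi_u(1-2\alpha_u) \in [-1,1]$. The net citations of the three journals are $(\ell-x)\nu$, $x\nu+\rho$ and $-\rho$, so
\[
Z = (\ell-x)^2\nu + \frac{x^2\theta(x+t)}{\delta}\,\nu + \frac{x\,(\theta(x+t)-t)}{\delta}\,\rho .
\]
By \eqref{EqDelta}, the first two terms sum to at most $3\ell^2$ in absolute value, and the coefficient of $\rho$ is at least $x_0/2$. For large $t$, some $\rho \in [-t,t]$ gives $Z=\beta$.

For the oscillating procedure, take $\rho=0$. Up to a term that stays bounded as $t \to \infty$, the value of $Z$ is
\[
\frac{x}{\delta}\left( (x+t)^2\sin(x+t)+\frac{t}{\theta(t)}\, t^2\sin t \right).
\]
By continuity of $x(t)$, there are arbitrarily large $t$ with $\sin(x+t)=1$, and there the bracket is at least $t^2/2$. There are also arbitrarily large $t$ with $\sin(x+t)=-1$, where it is at most $-t^2/2$. Since $x/\delta \ge x_0/\theta(\ell+t)$, the continuous function $Z$ of $t$ is unbounded in both directions, so it takes the value $\beta$.
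\end{proof}

\begin{example}
Let each of $n \ge 2$ outside journals cite a single boundary journal once. For the damped Buchholz procedure, the profile is $(n,\, n/3,\, -n)$. Merging changes it to $(n,\, \psi(n),\, -n^2)$. Since $n/3<\psi(n)$, Lemma~\ref{LeThree} reproduces the original profile with three journals, for every $n$.
\end{example}

Next we reduce the number of terms in \eqref{EqDec}. Carath\'eodory's theorem cannot be applied directly, because scaling a term down may violate $y_p \le \psi(\ell_p)$. We use the tangents of $\chi$ instead. The spare matches then have to be placed on a few terms whose directions can correct every resulting change of $b$.

\begin{lemma} \label{LeSparse}
Given \eqref{EqDec}, there are a vector $\hat y \in \mathbb{R}_+^P$ with at most $k(k+1)/2+3k$ positive coordinates, a set $S \subseteq \{p : \hat y_p>0\}$ with $|S| \le 2k$, and numbers $\sigma_p>0$ for $p \in S$ such that
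\begin{equation} \label{EqSparse}
T = \sum_{p \in P} \hat y_p \pi_p\pi_p^\top, \qquad w = \sum_{p \in P} \chi(\hat y_p)\pi_p + \sum_{p \in S} \sigma_p\pi_p ,
\end{equation}
and $\hat y_p = y_p = \psi(\ell_p)$ whenever $\pi_p \notin \operatorname{span}\{\pi_q : q \in S\}$.
\end{lemma}

\begin{proof}
Call a linear combination \emph{positive} if all its coefficients are strictly positive. We use the following fact twice.
\begin{itemize}
\item[$(*)$] A positive combination of a finite family in $\mathbb{R}^k$ is a positive combination of a subfamily that has at most $2k$ members and the same span.
\end{itemize}
To see this, keep the terms belonging to a basis of the span, and apply Carath\'eodory's theorem for cones to the sum of the other terms.

Let $Q$ be the set of $\eta \in \mathbb{R}_+^P$ satisfying
\[
\sum_p (\eta_p-y_p)\,\pi_p\pi_p^\top = 0, \qquad \sum_p (\eta_p-y_p)\,\chi'(y_p)\,\pi_p = 0 .
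\]
These are $D = k(k+1)/2+k$ linear equations. Summing all entries of the first shows that $\sum_p \eta_p$ is constant on $Q$, so $Q$ is a polytope. It contains $y=(y_p)_{p \in P}$. Put
\[
h_p(\eta) = \ell_p + \chi'(y_p)(\eta_p-y_p) - \chi(\eta_p).
\]
Since $\ell_p \ge \chi(y_p)$ and $\chi$ is strictly concave, $h_p(\eta) \ge 0$, with equality only if $\eta_p=y_p=\psi(\ell_p)$. For $\eta \in Q$,
\begin{equation} \label{EqGap}
w-\sum_p \chi(\eta_p)\pi_p = \sum_p h_p(\eta)\pi_p .
\end{equation}

Choose a vertex $\eta^*$ of $Q$. Let $I=\{p : h_p(\eta^*)>0\}$ and $V=\operatorname{span}\{\pi_p : p \in I\}$. By $(*)$, the vector $\sum_{p \in I} h_p(\eta^*)\pi_p$ is a positive combination of a family $(\pi_p)_{p \in S_0}$ that spans $V$, where $S_0 \subseteq I$ and $|S_0| \le 2k$. The positive combinations of this family form an open subset of $V$. Also, $\eta_p^*=y_p>0$ for $p \notin I$. Thus every $\eta \in Q$ close enough to $\eta^*$ has two properties: $\sum_{p \in I} h_p(\eta)\pi_p$ is a positive combination of $(\pi_p)_{p \in S_0}$, and $\eta_p>0$ for all $p \notin I$.

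We find such a point that is sparse and also positive on $S_0$. For $0<\varepsilon<1$, let
\[
Q_\varepsilon = \{\eta \in Q : \eta_p \ge \varepsilon y_p \text{ for all } p \in S_0\}, \qquad L(\eta) = \sum_{p:\, \eta^*_p=0} \eta_p .
\]
The polytope $Q_\varepsilon$ contains $(1-\varepsilon)\eta^*+\varepsilon y$, so it has a vertex $\eta^\varepsilon$ with $L(\eta^\varepsilon) \le \varepsilon L(y)$. As $\eta^*$ is a vertex of $Q$, it is the only zero of $L$ on $Q$. Compactness gives $\eta^\varepsilon \to \eta^*$ as $\varepsilon \to 0$. At a vertex of $Q_\varepsilon$, at most $D$ coordinates exceed their lower bounds, so $\eta^\varepsilon$ has at most $D+2k$ positive coordinates.

Take $\hat y=\eta^\varepsilon$ with $\varepsilon$ small. The right-hand side of \eqref{EqGap} at $\hat y$ is a positive combination of the $\pi_p$ with $p$ in
\[
S_1 = S_0 \cup \{p \notin I : h_p(\hat y)>0\},
\]
and $\hat y$ is positive on $S_1$. Applying $(*)$ again gives $S \subseteq S_1$ and the numbers $\sigma_p$ in \eqref{EqSparse}, without changing the span. If $\pi_p$ is outside this span, then $p \notin I$ and $h_p(\hat y)=0$, so $\hat y_p=y_p=\psi(\ell_p)$.
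\end{proof}

\subsection{The possibility theorems}

\begin{theorem} \label{ThQuadUp}
There is a proper and conservative aggregation rule with $r(k) \le k(k+15)/2$ for all $k$ that preserves the damped Buchholz score of every retained journal in every context. In particular, this anonymous, continuous and self-consistent procedure is invariant under the rule.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{LeDec} and \ref{LeSparse} to a proper environment $E$, and let $V=\operatorname{span}\{\pi_q : q \in S\}$. Call $p \in P$ \emph{rigid} if $\pi_p \notin V$. By the two lemmas, a rigid $p$ is a journal with no competitor in $O$, and its terms in \eqref{EqDec} and \eqref{EqSparse} are those of its own profile. We keep the rigid journals with all their citations.

Let $E^\circ$ be the rest of $E$, with profile $(w^\circ,T^\circ,b^\circ)$. By \eqref{EqDec}, $b^\circ \in V$. Choose $\alpha_u \in [0,1]$ such that $u$ receives $\alpha_u w_u^\circ$ citations in $E^\circ$. We replace $E^\circ$ by the following journals, in each of whose matches against $u$ the share of $u$ is $\alpha_u$.
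\begin{itemize}
\item
For each non-rigid $p \notin S$ with $\hat y_p>0$, take one journal with the vector of matches $\chi(\hat y_p)\pi_p$. It contributes $\hat y_p\pi_p\pi_p^\top$ to $T$ and an element of $V$ to $b$.
\item
For each $p \in S$, take the three journals of Lemma~\ref{LeThree} with $\pi=\pi_p$, $y=\hat y_p$ and $\ell=\chi(\hat y_p)+\sigma_p$. These vectors $\pi_p$ span $V$, so the values of $\beta$ can be chosen such that the new journals together contribute exactly $b^\circ$.
\end{itemize}
By \eqref{EqSparse}, the new journals also reproduce $w^\circ$ and $T^\circ$. Hence the resulting proper environment $E'$ has the same profile as $E$ and, by the choice of $\alpha_u$, the same citation totals at each boundary journal. The retained scores agree by \eqref{EqRed}. The number of aggregated journals is
\[
|\{p : \hat y_p>0\}|+2|S| \le \frac{k(k+1)}{2}+7k = \frac{k(k+15)}{2}. \qedhere
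\]
\end{proof}

For this procedure, the leading constant cannot be improved. A matrix is \emph{completely positive} if it is a sum of matrices $aa^\top$ with vectors $a \ge 0$, and its \emph{cp-rank} is the least number of terms in such a sum. \citet{BSU2015} proved that the largest cp-rank of a $k \times k$ completely positive matrix is $k^2/2+O(k^{3/2})$.

\begin{proposition} \label{PrSharp}
The least size of a proper and conservative rule under which the damped Buchholz procedure is invariant is $k^2/2+O(k^{3/2})$.
\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{ThQuadUp}. For the lower bound, let $T=\sum_p y_p\pi_p\pi_p^\top$ have the largest cp-rank. It occurs in the profile $(w,T,b)$ of the environment $E$ whose outside journals have the vectors of matches $\chi(y_p)\pi_p$ and no other matches. Let $(w,T',b')$ be the profile of $E'$.

Let $B$ be a context in which each $u \in K$ has one match, with net citations $\rho_u \in [-1,1]$, against a new journal of its own. Take two disjoint copies of $B+E$ and replace $E$ in the first. Each of its retained journals remains tied with its twin, whose score does not change. So $B+E$ and $B+E'$ have the same retained scores. Since the rule is conservative, \eqref{EqRed} gives $(T-T')f_K=b'-b$.

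The new competitor of $u$ has score $f_u/3-\rho_u$. After substituting this, $\rho_u$ appears only in the equation of $u$, with coefficient $\theta(d_u)-1>0$. Thus $f_K$ is an invertible affine function of $(\rho_u)_{u \in K}$, and its range has nonempty interior. It follows that $T'=T$. By Lemma~\ref{LeDec}, the number of aggregated journals is at least the cp-rank of $T$.
\end{proof}

\begin{theorem} \label{ThLinUp}
There is an aggregation rule with $r(k) \le 3k$ for all $k$ that preserves the score of every retained journal under the oscillating procedure, in every context.
\end{theorem}

\begin{proof}
Let $s_u^E$ denote the net citations of $u \in K$ in $E$. For this procedure, \eqref{EqRed} depends on the environment only through $w$, $T$ and $s^E+b$, so it suffices to reproduce these.

For distinct $u,v \in K$, put $c'_{uv}=c'_{vu}=T_{uv}/2$. This reproduces the off-diagonal part of $T$. Now fix $u$ with $w_u>0$, and let $q_p$ be the coordinate of $\pi_p$ at $u$ in \eqref{EqDec}. The number of matches of $u$ still to be placed is
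\[
\ell = w_u-\sum_{v \ne u} T_{uv} = \sum_p q_p(\ell_p-y_p+q_py_p).
\]
We have $\ell_p-y_p \ge \sqrt{y_p^2+y_p}$, and $\chi$ is subadditive. Therefore
\[
\chi(T_{uu}) \le \sum_p \chi(q_p^2y_p) = \sum_p q_p\left( \sqrt{q_p^2y_p^2+y_p}+q_py_p \right) \le \ell .
\]
If $\chi(T_{uu})=\ell$, then exactly one $q_p$ is positive, by strict concavity, and it satisfies $q_p=1$ and $y_p=\psi(\ell_p)$. In this case $u$ and $p$ are each other's only competitors in $E$, and we keep $p$. Otherwise $0<T_{uu}<\psi(\ell)$, and we attach the three journals of Lemma~\ref{LeThree} with $\pi$ the unit vector at $u$, $y=T_{uu}$, $\alpha_u=1/2$ and $\beta=s_u^E+b_u$. Doing this for every such $u$ reproduces $w$, $T$ and $s^E+b$ with at most $3k$ aggregated journals.
\end{proof}

\begin{remark}
Theorem~\ref{ThLinUp} shows that the assumption on the rule cannot be omitted from Theorem~\ref{ThQuadLow}. Self-consistency cannot be omitted from either lower bound: ranking by net citations is anonymous, continuous and invariant under the merging rule.
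\end{remark}

\section{Conclusions} \label{Sec6}

We have measured the conflict between self-consistency and aggregation. Among continuous and self-consistent procedures, and for rules that are proper or conservative, a group of journals with citation links to $k$ retained journals requires of the order of $k^2$ aggregated journals in the worst case, and this many suffice for a suitable procedure. For unrestricted rules and procedures that are also anonymous, the order is $k$. The reason behind the lower bounds is Lemma~\ref{LeLink}: aggregation may neither create nor destroy a link between two retained journals. For a continuous and self-consistent procedure, a category such as ``all other journals'' can therefore cause a strict rank reversal as soon as it links two journals that were not linked before.

The results have limitations. The bounds concern the worst case and exact invariance, so particular data, or a tolerance for small errors, may allow much coarser aggregation. Our aggregated journals are artificial: they are not unions of existing journals, and their citations need not be integers. Self-citations and the numbers of articles are not part of the model.

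Two questions remain open. For proper and conservative rules, the best leading constant over all continuous and self-consistent procedures lies between $1/4$ and $1/2$, and Proposition~\ref{PrSharp} settles it only for the damped Buchholz procedure. We also do not know whether a bounded number of aggregated journals can suffice for a discontinuous self-consistent procedure.

\end{document}
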